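\documentclass{amsart}
\usepackage{amsmath,amssymb,bm,enumerate,mathrsfs}
\usepackage{hyperref}

\def\DD{\mathcal D}
\def\HH{\mathcal H}
\def\EE{\mathbb E}
\def\RR{\mathbb R}
\def\xx{\mathbf{x}}
\def\yy{\mathbf{y}}
\def\zz{\mathbf{z}}
\newcommand{\la}{\lambda}
\newcommand{\fz}{f_{\zz,\la}}
\newcommand{\fp}{\hat f}
\newcommand{\fbar}{\bar f}
\newcommand{\sx}{S_\xx}
\newcommand{\tx}{T_\xx}
\newcommand{\tp}{T_\nu}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\Nn}{\mathcal N}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}
\title[A sharp threshold for weak penalties]{A Sharp Threshold for Weak Penalties in Conditionally Stable Statistical Inverse Problems}
\author{Claude}
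\date{Autonomous unpublished manuscript}

\begin{abstract}
Convergence rates for Tikhonov regularization under conditional stability rest on the hypothesis that the regularized solution lies in the set where the stability estimate holds. We study this hypothesis when the set is a ball of order~$\theta$ in a Hilbert scale and the penalty has only order one. The forward operator is Lipschitz and weakly continuous, the solution is smoother than the penalty requires, and the data are noisy random samples. We find an explicit threshold~$\theta_*\in(1,2]$. For~$\theta<\theta_*$ and the usual a-priori parameter, the hypothesis holds with probability tending to one. For~$\theta$ above~$\theta_*$ and up to the smoothness of the solution, with stability in a norm of negative order, convergence can be arbitrarily slow for every parameter choice. If the stability constant grows polynomially with the radius of the ball, we determine the exact worst-case exponent in this range, under polynomial decay of the effective dimension and slightly more smoothness. For linear operators with H\"older exponent~$s<1$, power rates hold for~$\theta<1/(1-s)$ and can fail for~$\theta>1/(1-s)$.
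\end{abstract}
\maketitle

\section{Introduction}
Let~$A:\DD(A)\subset\HH\to\HH'$ be a nonlinear operator between separable real Hilbert spaces, where~$\HH'$ consists of functions from a Polish space~$X$ to a separable Hilbert space~$Y$. We want to solve
\[
A(\fp)=\hat g
\]
from an i.i.d.\ sample~$\zz=\{(x_i,y_i)\}_{i=1}^m$ with~$y_i=\hat g(x_i)+\varepsilon_i$.

Smoothness is measured by an unbounded self-adjoint operator~$L$ in~$\HH$, normalized so that~$L\geq I$. For an initial guess~$\fbar\in\DD(A)\cap\DD(L)$ and~$\la>0$, we write~$\fz$ for any global minimizer over~$\DD(A)\cap\DD(L)$ of the Tikhonov functional
\[
\mathcal E_{\zz,\la}(f)=\frac1m\sum_{i=1}^m\norm{A(f)(x_i)-y_i}_Y^2+\la\norm{L(f-\fbar)}_\HH^2 .
\]
The norms~$\norm{f}_a=\norm{L^af}_\HH$ define the Hilbert scale~$(\HH_a)_{a\in\RR}$, and they satisfy
\begin{equation}\label{interpolation}
\norm f_{(1-w)a+wc}\leq\norm f_a^{1-w}\norm f_c^{w},\qquad 0\le w\le1 .
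\end{equation}
Let~$\norm\cdot_\nu$ be the~$\mathscr L^2$-norm with respect to the law~$\nu$ of the inputs. A conditional stability estimate is an inequality
\begin{equation}\label{stab}
\norm{f-\fp}_{-p}\leq\alpha\norm{A(f)-A(\fp)}_\nu^s\qquad\text{for } f\in Q=\{f:\norm{f-\fp}_\theta\leq d\}.
\end{equation}

Cheng and Yamamoto~\cite{CY} and Egger and Hofmann~\cite{EH} derived rates from such estimates by penalizing the norm that defines the ball, which here means~$\theta=1$. Werner and Hofmann~\cite{WH} admit any~$\theta\geq0$ and assume that the regularized solution belongs to~$Q$. They verify this for~$\theta\leq1$ in~\cite[Remark~1]{WH}. Gerth, Hofmann and Hofmann~\cite{GHH} cover the same range, and they point out that membership can fail when~$\fp\notin\DD(L)$. Abhishake~\cite{Abh} developed the theory for random samples and Lipschitz operators; see also the survey~\cite{AHM}. There too~$\theta$ is arbitrary,~$\fz\in Q$ is a hypothesis, and the rates do not depend on~$\theta$.

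For~$\theta>1$ the penalty does not control the norm that defines~$Q$, and we know of no earlier result that decides the hypothesis in this case. We determine how far it can be removed from the results of~\cite{Abh} in the regular case~$\fp-\fbar\in\HH_r$,~$r>1$. With~$q=\min(r,p+2)$, the threshold is
\begin{equation}\label{threshold}
\theta_*=\frac{p+q}{(p+q)-s(q-1)} .
\end{equation}
For~$r\geq p+2$ this equals~$2/(2-s)$. Thus for smooth solutions and Lipschitz stability, the penalty needs just over half of the derivatives that the stability estimate requires.

Under the assumptions of Section~\ref{Sec:Notation}, our results are the following.
\begin{itemize}
\item[-] For~$\theta<\theta_*$ the hypothesis can be dropped. We bound the error in~$\HH_\theta$ itself, without differentiability of~$A$ (Theorem~\ref{upper}, Corollary~\ref{rates}).

\item[-] For~$p>0$ and~$\theta_*<\theta\leq r$ no rate holds. We construct an injective operator, stable on every ball of~$\HH_\theta$, for which the error decays arbitrarily slowly for all~$\la$ simultaneously, even with exact data (Theorem~\ref{slow}).

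\item[-] In the same range, suppose that the stability constant grows like the~$k$-th power of the radius. Then a power rate is guaranteed if and only if~$k(\theta-1)<s$. We find its exact worst-case exponent when the effective dimension is~$O(\la^{-b})$ and~$q>1+b$ (Corollary~\ref{rates}, Theorem~\ref{exact}).

\item[-] For linear operators and~$s<1$, a power rate holds for~$\theta<1/(1-s)$. For~$\theta>1/(1-s)$ the expected error can decay arbitrarily slowly for every a-priori parameter choice (Theorem~\ref{linear}).
\end{itemize}

Section~\ref{Sec:Notation} fixes the setting and Section~\ref{Sec:Analysis} contains the error estimates. Section~\ref{Sec:Rates} turns them into rates in the sample size, and Section~\ref{Sec:Lower} gives the three examples. The Appendix collects the probabilistic tools.

\section{Notation and Assumptions}\label{Sec:Notation}
We use the setting of~\cite{Abh} with the following specifications:~$Q$ is a full ball,~$s\leq1$, uniqueness is understood in~$\mathscr L^2(X,\nu;Y)$, and the Lipschitz bound holds on all of~$\DD(A)$. We omit the subscript from the norms of~$\HH$ and~$\HH'$.

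\begin{assumption}[The true solution]\label{Ass:fp}
We have~$\EE[y\,|\,x]=A(\fp)(x)$ for an interior point~$\fp$ of~$\DD(A)$. No other~$f\in\DD(A)$ satisfies~$\norm{A(f)-A(\fp)}_\nu=0$.
\end{assumption}

\begin{assumption}[Noise condition]\label{Ass:noise}
For some~$M,\Sigma>0$, almost surely,
\[
\EE\big[e^{\norm\varepsilon_Y/M}-\norm\varepsilon_Y/M-1\,\big|\,x\big]\leq\Sigma^2/(2M^2).
\]
\end{assumption}

\begin{assumption}[Kernel]\label{Ass:kernel}
The space~$\HH'$ has a measurable reproducing kernel, so that~$g(x)=K_x^*g$ with~$K_x:Y\to\HH'$, and~$\kappa=\sup_x\norm{K_x}_{HS}<\infty$.
\end{assumption}

\begin{assumption}[The operator]\label{Ass:A}
The domain~$\DD(A)$ is closed and convex. The operator~$A:\DD(A)\to\HH'$ is weak-to-weak sequentially continuous and Lipschitz with constant~$\ell_A$. The estimate~\eqref{stab} holds with~$p\geq0$,~$0<s\leq1$,~$\theta>1$ and~$d>0$.
\end{assumption}

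Stability for some~$\theta\leq1$ implies stability for all~$\theta>1$, so that case is included. We decrease~$d$ so that~$d\leq1$ and~$\fp+h\in\DD(A)$ whenever~$\norm h\leq d$.

\begin{assumption}[Source condition]\label{Ass:source}
We have~$\fp-\fbar\in\HH_r$ for some~$r>1$.
\end{assumption}

We put
\[
q=\min(r,p+2),\qquad\beta=\frac{q-1}{p+q}\in\Big(0,\frac12\Big].
\]
Then~$\theta_*=1/(1-s\beta)\leq(p+q)/(p+1)\leq\min(q,2)$, and
\begin{equation}\label{equiv}
\theta-\theta_*\quad\text{has the same sign as}\quad\frac{\theta-1}{s\theta}-\beta .
\end{equation}

The next condition controls the stability constant on large balls. It is assumed only where stated.

\begin{assumption}[Polynomial growth]\label{Ass:growth}
For some~$k>0$ and all~$h\in\HH_\theta$ with~$\norm h\leq d$,
\[
\norm h_{-p}\leq\alpha(1+\norm h_\theta)^k\norm{A(\fp+h)-A(\fp)}_\nu^s .
\]
\end{assumption}

Let~$\sx g=(g(x_i))_{i=1}^m\in Y^m$, where~$\norm\yy_m^2=\frac1m\sum_i\norm{y_i}_Y^2$, and let~$\eps=(\varepsilon_i)_{i=1}^m$. The covariance operators are~$\tx=\sx^*\sx$ and~$\tp=\EE K_xK_x^*$, and the effective dimension is~$\Nn(\mu)=\operatorname{tr}((\tp+\mu I)^{-1}\tp)$. The letters~$C,c$ denote positive constants that may depend on the problem, but not on~$m$,~$\la$, the sample or the confidence level.

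\section{Convergence analysis}\label{Sec:Analysis}
Write~$G(h)=A(\fp+h)-A(\fp)$. The error~$h=\fz-\fp$ minimizes
\[
J(h)=\mathcal E_{\zz,\la}(\fp+h)-\mathcal E_{\zz,\la}(\fp)=F(G(h))+\la\Pi(h),
\]
where
\[
F(g)=\norm{\sx g}_m^2-2\inner{g,\sx^*\eps},\qquad\Pi(h)=\norm h_1^2+2\inner{h,\fp-\fbar}_1 .
\]
As in~\cite{Abh}, the effect of sampling is measured by
\[
\Delta(\mu)=2\norm{(\tp+\mu I)^{-1/2}\sx^*\eps}+\norm{(\tp+\mu I)^{-1/2}(\tx-\tp)}_{HS},
\]
a nonincreasing function of~$\mu>0$. Since~$\norm{(\tp+\mu I)^{1/2}g}\leq\norm g_\nu+\sqrt\mu\norm g$, the Cauchy--Schwarz inequality gives, for all~$g\in\HH'$ and~$\mu>0$,
\begin{align}
\norm{\sx g}_m^2&\leq\norm g_\nu^2+\Delta(\mu)\norm g\,(\norm g_\nu+\sqrt\mu\norm g),\label{Fup}\\
F(g)&\geq\norm g_\nu^2-\Delta(\mu)(1+\norm g)(\norm g_\nu+\sqrt\mu\norm g).\label{Flow}
\end{align}

We treat two cases, each with an effective stability exponent~$\sigma$.
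\begin{enumerate}[(I)]
\item $\theta<\theta_*$. Here~$\sigma=s$.
\item $\theta\geq\theta_*$, and Assumption~\ref{Ass:growth} holds with~$k(\theta-1)<s$. Here
\begin{equation}\label{sigma}
\sigma=\frac{s-k(\theta-1)}{1-\beta k\theta}.
\end{equation}
\end{enumerate}
In case~(II),~\eqref{equiv} gives~$\beta k\theta\leq k(\theta-1)/s<1$. Hence~$0<\sigma\leq s$, with~$\sigma<s$ if~$\theta>\theta_*$. In both cases we put
\[
u=\frac1{2(1-\sigma\beta)},\qquad\gamma=\frac{\sigma q}{p+q}.
\]

We first transfer the stability estimate from~$Q$ to a ball of~$\HH_1$. The transfer leaves a remainder, which the penalty can absorb, and the outcome is a local variational source condition. Frequency splitting is a known way to obtain such conditions; see Hohage and Weidling~\cite{HW}. Here it serves to move the argument of~$A$ into the stability set.

\begin{proposition}\label{transfer}
Let Assumptions~\ref{Ass:fp}--\ref{Ass:source} hold, in case~(I) or~(II). There is~$t_0\in(0,d)$ such that every~$h$ with~$t=\norm h_1\leq t_0$ satisfies, with~$\tau=\norm{G(h)}_\nu$,
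\[
\norm h_{-p}\leq C\tau^\sigma+t^{1/\beta},\qquad\Pi(h)\geq\tfrac12t^2-C\tau^{2\beta\sigma}.
\]
\end{proposition}

\begin{proof}
Let~$0<t\leq d$, so that~$0<\tau\leq\kappa\ell_A$. For~$\xi>0$ let~$h'$ be the spectral projection of~$h$ onto~$\{L\leq t/\xi\}$. Then~$\norm{h'}\leq d$ and
\[
\norm{h-h'}\leq\xi,\qquad\norm{h'}_\theta\leq t^\theta\xi^{1-\theta},\qquad\norm{G(h')}_\nu\leq\tau+\kappa\ell_A\xi .
\]

In case~(I) take~$\xi=(t^\theta/d)^{1/(\theta-1)}\leq1$. Then~$\fp+h'\in Q$, and therefore
\[
\norm h_{-p}\leq\xi+\alpha(\tau+\kappa\ell_A\xi)^s\leq C\tau^s+Ct^{s\theta/(\theta-1)}.
\]
The last exponent exceeds~$1/\beta$ by~\eqref{equiv}. In case~(II) take~$\xi=\tau$. Assumption~\ref{Ass:growth} gives
\[
\norm h_{-p}\leq C\tau^s+Ct^{k\theta}\tau^{s-k(\theta-1)}=C\tau^s+C(t^{1/\beta})^{\beta k\theta}(\tau^\sigma)^{1-\beta k\theta},
\]
and we apply Young's inequality. In both cases, for each~$\zeta\in(0,1)$ and all sufficiently small~$t$,
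\begin{equation}\label{zeta}
\norm h_{-p}\leq C_\zeta\tau^\sigma+\zeta t^{1/\beta}.
\end{equation}

As in~\cite{EH,WH}, interpolation and Young's inequality yield
\[
2|\inner{h,\fp-\fbar}_1|\leq C\norm h_{2-q}\leq Ct^{\frac{p+2-q}{p+1}}\norm h_{-p}^{\frac{q-1}{p+1}}\leq\tfrac14t^2+C\norm h_{-p}^{2\beta}.
\]
Inserting~\eqref{zeta} with~$\zeta$ small enough proves the second claim.
\end{proof}

\begin{theorem}\label{upper}
Let Assumptions~\ref{Ass:fp}--\ref{Ass:source} hold, in case~(I) or~(II). There is~$c_0>0$ with the following property. Let~$0<\eta<1$,~$0<\la\leq c_0$ and~$\sqrt{\Nn(\la)/(m\la)}\log(4/\eta)\leq c_0$, and put
\[
Z=1+\la^{-u}\sqrt{\frac{\Nn(\la)}m}\,\log\frac4\eta .
\]
Then, with confidence~$1-\eta$,
\begin{gather*}
\norm{A(\fz)-A(\fp)}_\nu+\sqrt\la\,\norm{\fz-\fp}_1\leq C\la^uZ,\\
\norm{\fz-\fp}\leq C\la^{u\gamma}Z^{q/(q-1)} .
\end{gather*}
In case~(I) we also have, on the same event,
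\[
\norm{\fz-\fp}_\theta\leq C\la^{(\theta_*-\theta)/2}Z .
\]
\end{theorem}

\begin{proof}
Let~$h=\fz-\fp$,~$g=G(h)$,~$t=\norm h_1$ and~$\tau=\norm g_\nu$. We have~$J(h)\leq0$ and~$\norm g\leq\ell_A\norm h\leq\ell_At$.

\emph{Step 1: localization.} We claim that there is~$c_1\in(0,1]$ such that
\begin{equation}\label{small}
\la\leq c_1\quad\text{and}\quad\Delta(\la)\leq c_1\sqrt\la
\end{equation}
imply~$D:=\tau/\sqrt\la+t\leq t_0$. This step does not use stability. By~\eqref{Flow} with~$\mu=\la$,
\begin{equation}\label{loc}
\tfrac12D^2\leq C\la^{-1/2}\Delta(\la)(1+D)D+2|\inner{h,\fp-\fbar}_1| .
\end{equation}
Take any sequence of samples, parameters and minimizers with~$\la\to0$ and~$\la^{-1/2}\Delta(\la)\to0$. By~\eqref{loc},~$D$ is bounded along it. So~$h$ is bounded in~$\HH_1$ and~$\tau\to0$. The domain is weakly closed and~$A$ is weakly continuous, so Assumption~\ref{Ass:fp} forces every weak limit point of~$h$ in~$\HH_1$ to be zero. Hence the right side of~\eqref{loc} tends to zero. This proves the claim.

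\emph{Step 2: error bounds.} Assume~\eqref{small} and put~$W=1+\la^{-u}(\tau+\sqrt\la\,t)$. Since~$u-\frac12=u\beta\sigma$, we have~$\tau\leq\la^uW$ and~$t\leq\la^{u\beta\sigma}W$. Proposition~\ref{transfer} gives~$\norm h_{-p}\leq C\la^{u\sigma}W^{1/\beta}$, and so
\begin{equation}\label{hW}
\norm h\leq t^{\frac p{p+1}}\norm h_{-p}^{\frac1{p+1}}\leq C\la^{u\gamma}W^{q/(q-1)} .
\end{equation}
By~\eqref{Flow} and Proposition~\ref{transfer}, for every~$\mu>0$,
\[
\tau^2+\tfrac12\la t^2\leq C\Delta(\mu)(\tau+\sqrt\mu\norm h)+C\la\tau^{2\beta\sigma}.
\]
The last term is at most~$C\la^{2u}W$, because~$2\beta\sigma\leq1$. Both choices of~$\mu$ below satisfy~$\sqrt\mu\norm h\leq C\la^uW$. Dividing by~$\la^{2u}W$, we obtain
\begin{equation}\label{master}
W\leq C\big(1+\la^{-u}\Delta(\mu)\big)\qquad\text{for }\mu=\la\text{ and for }\mu=\la^{2u(1-\gamma)}W^{-2/(q-1)} .
\end{equation}
If~$c_0$ is small, then by~\eqref{highprob} both~\eqref{small} and~$\Delta(\la)\leq C\la^uZ$ hold with confidence~$1-\eta$. On this event~$W\leq CZ$, which gives the first two bounds.

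\emph{Step 3: regularity of the minimizer.} Since~$t<d$, the point~$\fz$ is interior to~$\DD(A)$. For~$w\in\HH_1$ and real~$\xi\to0$, Lipschitz continuity gives
\begin{align*}
0&\leq\mathcal E_{\zz,\la}(\fz+\xi w)-\mathcal E_{\zz,\la}(\fz)\\
&\leq2\ell_A|\xi|\,\norm w\,\norm{\tx g-\sx^*\eps}+2\la\xi\inner{\fz-\fbar,w}_1+O(\xi^2).
\end{align*}
We use both signs of~$\xi$ and the self-adjointness of~$L$. It follows that~$\fz-\fbar\in\HH_2$ and
\[
\la\norm{\fz-\fbar}_2\leq\ell_A\norm{\tx g-\sx^*\eps}\leq C(\tau+\Delta(\la))\leq C\la^uZ .
\]
Here we used~$\norm{\tp g}\leq\kappa\tau$ and~$\norm{\tp+\la I}\leq\kappa^2+1$.

In case~(I) we have~$1<\theta<\theta_*=2u\leq\min(q,2)$. Split the spectrum of~$L$ at~$\la^{-1/2}$, and on the upper part write~$h=(\fz-\fbar)-(\fp-\fbar)$. This gives
\[
\norm h_\theta\leq\la^{-\theta/2}\Big(\sqrt\la\,t+\la\norm{\fz-\fbar}_2+\la^{q/2}\norm{\fp-\fbar}_q\Big)\leq C\la^{u-\theta/2}Z.\qedhere
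\]
\end{proof}

\section{Explicit rates under polynomial decay}\label{Sec:Rates}
To express the bounds in terms of~$m$ we need a bound on the effective dimension.

\begin{assumption}[Polynomial decay condition]\label{Ass:decay}
For some~$0<b<1$ we have~$\Nn(\mu)\leq C\mu^{-b}$ for all~$\mu>0$.
\end{assumption}

Below,~$O_P$ denotes boundedness in probability as~$m\to\infty$, and
\begin{equation}\label{chi}
\chi=\frac{\gamma}{2+2b(1-\gamma)}=\frac{\sigma q}{2(p+q)+2b(p+q-\sigma q)} .
\end{equation}

\begin{corollary}\label{rates}
Let the assumptions of Theorem~\ref{upper} and Assumption~\ref{Ass:decay} hold.
\begin{enumerate}[(i)]
\item For~$\la=m^{-1/(2u+b)}$ we have~$\norm{\fz-\fp}=O_P(\la^{u\gamma})$. In case~(I), moreover,~$\fz\in Q$ with probability tending to one.
\item If~$q>1+b$ and~$\la^u=m^{-1/(2+2b(1-\gamma))}$, then~$\norm{\fz-\fp}=O_P(m^{-\chi})$.
\end{enumerate}
\end{corollary}

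\begin{proof}
(i) We have~$Z\leq C\log(4/\eta)$ and~$\Nn(\la)/(m\la)\leq C\la^{2u-1}\to0$, so Theorem~\ref{upper} applies.

(ii) By~\eqref{moment},
\[
\la^{-1}\EE\Delta(\la)^2\leq\frac C{m\la^{1+b}}=C\la^{2u\sigma(q-1-b)/(p+q)}\to0 .
\]
So~\eqref{small} holds with probability tending to one. Put~$\mu_0=\la^{2u(1-\gamma)}$, for which~$\mu_0^{-b}/m=\la^{2u}$. Fix~$b'\in(b,q-1)$ and define
\[
V^2=\la^{-2u}\sum_{j\geq0}4^{-jb'}\Delta(4^{-j}\mu_0)^2 .
\]
Then~$\EE V^2\leq C$ by~\eqref{moment}. Since~$\Delta$ is monotone,~$\Delta(\mu)\leq CV\la^u(\mu_0/\mu)^{b'/2}$ for all~$\mu\leq\mu_0$. The second choice in~\eqref{master} now gives~$W\leq C(1+VW^{b'/(q-1)})$. Hence~$W=O_P(1)$, and~\eqref{hW} completes the proof.
\end{proof}

In case~(I), part~(i) has the parameter choice and the rate of~\cite{Abh}, with~$\fz\in Q$ as a conclusion. Part~(ii) gives a faster rate, which we shall match from below in case~(II). Since~$\Nn(\mu)\leq\kappa^2/\mu$ always holds, part~(i) remains true with~$b=1$ without Assumption~\ref{Ass:decay}.

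\section{Lower bounds above the threshold}\label{Sec:Lower}
All three examples use a Sobolev scale on~$X=[0,1]$, with~$Y=\RR$ and~$\nu$ the Lebesgue measure. Fix~$0<b<1$ and~$a>0$, and let~$\psi_i(x)=\sqrt2\sin(\pi ix)$. Let~$\HH=\HH'$ have the orthonormal basis~$e_i=i^{-1/(2b)}\psi_i$,~$i\geq1$, and write~$f_i=\inner{f,e_i}$. We set
\[
Le_i=l_ie_i,\qquad l_i=i^{1/(2ab)},\qquad B=l_2,\qquad\fbar=0,\qquad\DD(A)=\HH .
\]
Then~$\tp e_i=i^{-1/b}e_i$, so Assumptions~\ref{Ass:kernel} and~\ref{Ass:decay} hold and~$\norm g_\nu=\norm g_{-a}$.

The first operator is almost periodic along a sequence of vectors~$v_n$. These are too rough to contradict stability, but smooth enough that adding one of them lowers the penalty.

\begin{theorem}\label{slow}
Let~$p>0$,~$0<s\leq1$,~$r>1$,~$\theta_*<\theta\leq r$ and~$a=p$. Let~$\omega_m\to0$ be any positive sequence. There are~$\fp\in\HH_r$ and an injective, Lipschitz, weak-to-weak sequentially continuous operator~$A:\HH\to\HH'$ with the following properties.
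\begin{enumerate}[(i)]
\item For every~$R>0$ there is~$\alpha(R)$ such that
\[
\norm{f-\tilde f}_{-p}\leq\alpha(R)\norm{A(f)-A(\tilde f)}_\nu^s\qquad\text{whenever }\norm{f-\tilde f}_\theta\leq R .
\]
\item For all large~$m$, with probability at least~$1-1/m$ over the inputs,
\[
\norm{\fz-\fp}>\omega_m\qquad\text{for all }\yy\in\RR^m,\text{ all }\la>0\text{ and all minimizers.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the vectors~$v_n$.} Let~$\varsigma_n=\norm{e_{5n+4}}_\nu=l_{5n+4}^{-p}$ and~$j_0=0$. For~$n=1,2,\dots$ we choose an index~$i_n>\max(j_{n-1}+1,5n+4)$, put~$\fp_{i_n}=2^{-n}l_{i_n}^{-r}$, and choose~$c_n\in(0,\fp_{i_n}]$. All other coefficients of~$\fp$ are zero, so~$\fp\in\HH_r$. Define
\[
\delta_n=c_nl_{i_n}^{-p},\qquad c_n'=\delta_n^{1/s}/\varsigma_n,\qquad g_n=l_{i_n}^2\fp_{i_n}c_n,
\]
and let~$j_n$ be the least index with~$c_n'l_{j_n}^\theta\geq n$. We have~$\delta_n\leq\varsigma_nc_n$ and hence~$c_n'\leq c_n$. Since~$\theta\leq r$, it follows that~$c_n'l_{i_n}^\theta\leq2^{-n}$, so~$j_n>i_n$. The minimality of~$j_n$ gives
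\[
c_n'l_{j_n}\leq C_n\delta_n^{(\theta-1)/(s\theta)},
\]
where~$C_n$ does not depend on~$i_n$ or~$c_n$.

If~$r\leq p+2$, we take~$c_n=\fp_{i_n}$ and let~$i_n\to\infty$. If~$r>p+2$, we fix~$i_n$ and let~$c_n\to0$. In both cases~$\delta_n\to0$, while~$g_n/\delta_n^{2\beta}$ stays constant. By~\eqref{equiv} we can therefore arrange that~$(c_n'l_{j_n})^2\leq g_n/2$ and, for~$n\geq2$, that~$\delta_n\leq\delta_{n-1}/2$. The vector~$v_n=-c_ne_{i_n}+c_n'e_{j_n}$ then satisfies
\begin{equation}\label{gain}
\norm{v_n}_{-p}\leq2\delta_n,\qquad\Pi(v_n)=-2g_n+(c_nl_{i_n})^2+(c_n'l_{j_n})^2\leq-g_n/2 .
\end{equation}

\emph{Step 2: the operator.} The numbers~$\eta_n\in(0,1]$ will be fixed in Step~4. Let~$\Gamma_n:\RR\to\RR$ be continuous, with~$\Gamma_n(0)=0$, slope~$\eta_n$ on~$[\fp_{i_n}-2c_n,\fp_{i_n}+c_n]$ and slope~$1$ elsewhere. Let~$\mathcal I$ be the infinite set of indices different from all~$i_n$ and~$j_n$. Define
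\begin{align*}
A(f)=\sum_{i\in\mathcal I}f_ie_{5i}+\sum_{n\geq1}\Big\{&\Big(f_{j_n}+\frac{c_n'}{c_n}f_{i_n}\Big)e_{5n+1}+c_n\cos\frac{2\pi f_{i_n}}{c_n}\,e_{5n+2}\\
&+c_n\sin\frac{2\pi f_{i_n}}{c_n}\,e_{5n+3}+\Gamma_n(f_{i_n})\,e_{5n+4}\Big\}.
\end{align*}
This map is well defined, Lipschitz and injective. It is weakly sequentially continuous because it is bounded on bounded sets and each coefficient of~$A(f)$ depends continuously on at most two coefficients of~$f$.

\emph{Step 3: stability.} Let~$h=f-\tilde f$ with~$\norm h_\theta\leq R$, and let~$\tau=\norm{A(f)-A(\tilde f)}_\nu\leq CR$. Let~$\tau_n$ be the~$\nu$-norm of the difference of the~$n$-th braces, so that~$\sum_n\tau_n^2\leq\tau^2$. With~$\phi_n=h_{i_n}/c_n$,
\[
h=\sum_{i\in\mathcal I}h_ie_i+\sum_n(h_{j_n}+c_n'\phi_n)e_{j_n}-\sum_n\phi_nv_n .
\]
The first two sums have~$\HH_{-p}$-norm at most~$C\tau$. By~\eqref{gain} it remains to bound the~$\ell^2$-norm of~$(\delta_n\phi_n)$. We use~$\delta_n\leq\varsigma_nc_n$ and distinguish four cases.
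\begin{itemize}
\item[-] If~$|\phi_n|\leq\frac12$, then~$\tau_n\geq2\varsigma_nc_n|\sin\pi\phi_n|\geq\delta_n|\phi_n|$.
\item[-] If~$|\phi_n|\geq6$, the term~$\Gamma_n$ gives~$\tau_n\geq\varsigma_nc_n(|\phi_n|-3)\geq\delta_n|\phi_n|/2$.
\item[-] For the finitely many~$n<4R$, the same term gives~$\tau_n\geq\eta_n\delta_n|\phi_n|$.
\item[-] For the remaining~$n$ we have~$|h_{j_n}|\leq Rc_n'/n\leq c_n'/4$ and~$\frac12<|\phi_n|<6$. The coefficient of~$e_{5n+1}$ gives~$\tau\geq\varsigma_nc_n'/4$, that is,~$\delta_n\leq(4\tau)^s$. Since~$\delta_n\leq\delta_{n-1}/2$, the sum of~$\delta_n|\phi_n|$ over these~$n$ is at most~$12(4\tau)^s$.
\end{itemize}
Altogether~$\norm h_{-p}\leq C(R)(\tau+\tau^s)$, which proves~(i).

\emph{Step 4: the lower bound.} By Proposition~\ref{prob}~(iii) there are numbers~$K_m$, independent of~$(\eta_n)$, such that the following holds with probability at least~$1-1/m$. For every~$i$ there is~$w$, supported on the first~$m$ indices of~$\mathcal I$, with
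\[
\sx\sum_jw_je_{5j}=\sx e_i,\qquad\norm w_2\leq K_m .
\]
Choose~$n(m)\to\infty$ so slowly that, for large~$m$ and~$n=n(m)$,
\[
\omega_m\leq\min\{c_n,\;g_n/(8\norm{v_n}_2)\}.
\]
Each value of~$n(m)$ is taken finitely often. So we can fix~$\eta_n$ such that~$\eta_nK_m\leq\min(1,g_n/13)$ whenever~$n(m)=n$.

Let~$n=n(m)$ and~$h\in\HH_1$ with~$\norm h\leq\omega_m$. Since~$|h_{i_n}|\leq c_n$,
\[
A(\fp+h+v_n)=A(\fp+h)-\eta_nc_ne_{5n+4} .
\]
On the event above there is thus~$w$, supported on~$\mathcal I$ and with~$\norm w_2\leq\eta_nK_m$, such that~$\sx A(\fp+h+v_n+w)=\sx A(\fp+h)$. The support of~$w$ is disjoint from those of~$\fp$ and~$v_n$, so
\begin{align*}
\Pi(h+v_n+w)-\Pi(h)&\leq\Pi(v_n)+2\norm h\norm{v_n}_2+2\norm h\norm w_2+\norm w_2^2\\
&\leq\Big(-\frac12+\frac14+\frac3{13}\Big)g_n<0 .
\end{align*}
We have found an element with the same sampled values as~$\fp+h$ and a smaller penalty. Hence~$\fp+h$ is not a minimizer for any~$\yy$ or~$\la$.
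\end{proof}

Take~$\omega_m=1/\log m$ and the parameter~$\la=m^{-1/(\theta_*+b)}$ of~\cite{Abh}. Step~1 of the proof of Theorem~\ref{upper} gives~$\tau\leq\sqrt\la$ and~$t\leq1$ with probability tending to one. If~$\fz\in Q$, then~\eqref{stab} and~\eqref{interpolation} give a power rate, contrary to~(ii). So in this example the probability that~$\fz\in Q$ tends to zero. The failure is caused by the penalty: for~$\theta<r$, Corollary~\ref{rates} with~$L^\theta$ in place of~$L$ gives a power rate for the same problem.

Next we show that the loss from~$s$ to~$\sigma$ in case~(II) is real and that~\eqref{chi} is the exact exponent.

\begin{theorem}\label{exact}
Let~$p>0$,~$0<s\leq1$,~$r>1$,~$\theta_*<\theta\leq r$ and~$0<k<s/(\theta-1)$. Let~$\chi$ be given by~\eqref{sigma} and~\eqref{chi}. For every~$\chi'>\chi$ there is a problem with standard Gaussian noise that satisfies Assumptions~\ref{Ass:fp}--\ref{Ass:decay} and for which, with probability tending to one,
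\[
\norm{\fz-\fp}>m^{-\chi'}\qquad\text{for all }\la>0\text{ and all minimizers.}
\]
\end{theorem}

\begin{proof}
If~$r<p+2$, we replace~$q$ by a slightly larger number in~$(r,p+2)$ and change~$\beta$ accordingly. In all cases we then increase~$\sigma$ slightly. By continuity we may assume that
\begin{equation}\label{slack}
0<\frac{s-k(\theta-1)}{1-\beta k\theta}<\sigma<s,\qquad\chi<\chi',
\end{equation}
with~$\chi$ computed from the new values. Take~$a=(p+q)/\sigma-q>0$, so that~$\chi=q/(2(a+q+ab))$. We use the scales
\[
R_n=B^{-nq},\qquad\delta_n=B^{-np}R_n,\qquad t_n=B^nR_n=\delta_n^\beta,\qquad\tau_n=B^{-na}R_n=\delta_n^{1/\sigma}.
\]

\emph{Step 1: the solution.} If~$q<p+2$, let~$\fp=\sum_{j\geq0}R_je_{2^j}$ and~$w_n=-R_ne_{2^n}$. If~$q=p+2$, let~$\fp=e_1$ and~$w_n=-\delta_ne_1$. In both cases~$\fp\in\HH_r$,~$\norm{w_n}_{-p}=\delta_n$,~$\norm{w_n}_1\leq t_n$ and~$\Pi(w_n)\leq-t_n^2$. Moreover,
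\begin{equation}\label{Pilow}
\Pi(h)\geq-C\norm h_{-p}^{2\beta},\qquad h\in\HH_1 .
\end{equation}
This is immediate for~$q=p+2$. For~$q<p+2$, the coordinate~$2^j$ contributes to~$\Pi(h)$ at least
\[
-\min\big\{B^{-2j(q-1)},\,2B^{j(p+2-q)}\norm h_{-p}\big\},
\]
and the other coordinates contribute nonnegative terms. Splitting the sum over~$j$ where~$B^{-j(p+q)}=\norm h_{-p}$ gives~\eqref{Pilow}.

\emph{Step 2: the competitors.} We add to~$w_n$ a tail that is spread over many frequencies:
\[
w_n'=-\sum_{j\in\mathcal J_n}c_{n,j}e_{2^j},\qquad c_{n,j}=(\delta_nB^{-jk\theta})^{\frac1{k+s}},\qquad\mathcal J_n=\{j\geq0:\tau_n\leq c_{n,j}\leq\delta_n^{1/s}\}.
\]
The ratio~$c_{n,j}/c_{n,j+1}=B^{k\theta/(k+s)}$ lies in~$(1,B)$. So~$c_{n,j}$ decreases and~$B^jc_{n,j}$ increases geometrically in~$j$. Therefore~$\norm{w_n'}\leq C\delta_n^{1/s}\leq C\delta_n$. Since~$(B^jc_{n,j})^{k\theta}=\delta_nc_{n,j}^{-(s-k(\theta-1))}$, we also get from~\eqref{slack} that
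\[
\norm{w_n'}_1\leq C\big(\delta_n\tau_n^{-(s-k(\theta-1))}\big)^{1/(k\theta)}=o(t_n).
\]
Let~$P_n$ be the orthogonal projection onto~$\operatorname{span}\{e_i:2^{n-1}<i<2^n\}$, and put
\[
\mathcal K_n=\{w_n+w_n'+v':v'\in P_n\HH,\ \norm{v'}=R_n/2\}.
\]
Here~$\norm{v'}_1\leq t_n/2$, and~$\inner{\fp,w_n'}_1\leq0$. Hence there is~$n_0\geq2$ such that
\begin{equation}\label{Kn}
\norm v\geq R_n/2,\qquad\norm v_{-p}\leq C\delta_n,\qquad\Pi(v)\leq-t_n^2/2\qquad(v\in\mathcal K_n,\ n\geq n_0).
\end{equation}

\emph{Step 3: the operator.} Let~$P_n'$ be a coordinate projection of finite rank whose range contains~$\mathcal K_n$. Define
\begin{gather*}
\Phi_n(h)=\tau_n+\min_{v\in\mathcal K_n}\big(\norm{h-v}_{-p}+\norm{P_n'(h-v)}\big),\\
\Phi(h)=\min\Big\{\norm h_{-p},\inf_{n\geq n_0}\Phi_n(h)\Big\},\qquad A(\fp+h)=G(h)=\Phi(h)e_1+\sum_{n\geq2}P_nh .
\end{gather*}
The operator~$A$ is Lipschitz, and~$\Phi(h)\leq\norm{G(h)}_\nu\leq\norm{G(h)}\leq2\norm h$. By~\eqref{Kn},
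\begin{equation}\label{Phin}
\Phi_n(h)\geq\max\{\tau_n,\ \norm h_{-p}-C\delta_n\}.
\end{equation}
So~$\Phi$ vanishes only at~$0$, and it is a uniform limit of minima over finitely many~$n$. These minima are weakly sequentially continuous because~$L^{-p}$ and~$P_n'$ are compact. Hence~$A$ is weakly sequentially continuous.

We now verify Assumption~\ref{Ass:growth} with~$d=1$, which also gives~\eqref{stab}. Let~$h\in\HH_\theta$ with~$\norm h\leq1$. Since~$\norm h_{-p}\leq1$ and~\eqref{Phin} holds, it suffices to prove
\[
\delta_n\leq C(1+\norm h_\theta)^kD^s\qquad\text{whenever }D=\Phi_n(h)\leq1 .
\]
This is clear if~$2BD\geq\delta_n^{1/s}$. Otherwise~$c_{n,0}\geq\delta_n^{1/s}>2BD$, so some~$j$ satisfies~$2D\leq c_{n,j}\leq2BD$. This~$j$ lies in~$\mathcal J_n$, because~$D\geq\tau_n$. Every~$v\in\mathcal K_n$ has~$|v_{2^j}|\geq c_{n,j}$, and so~$|h_{2^j}|\geq c_{n,j}-D\geq c_{n,j}/2$. Consequently
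\[
\delta_n=(B^{j\theta}c_{n,j})^kc_{n,j}^s\leq(2\norm h_\theta)^k(2BD)^s .
\]

\emph{Step 4: upper bounds for~$\min J$.} Let~$N$ be the least integer with~$\sqrt{2^N/m}\geq\tau_N\log m$. Then~$2^N/m\asymp\tau_N^2\log^2m$ and~$R_N\asymp(m\log^2m)^{-\chi}$. Put
\[
R=m^{-\chi'},\qquad\mu=B^{-2aN}=2^{-N/b}=(\tau_N/R_N)^2,\qquad\mu'=\mu R_N/R .
\]
Each of~$R_N$,~$R/R_N$ and~$2^{-N}$ is~$O(m^{-c})$. With probability tending to one,
\begin{gather*}
\Delta(\mu)\leq\sqrt\mu,\qquad\Delta(\mu')\leq\tau_N/\log m,\\
|\inner{e_1,\sx^*\eps}|\leq\tau_N,\qquad\norm{P_N\sx^*\eps}\geq c\sqrt\mu\,\tau_N\log m .
\end{gather*}
The first two bounds follow from~\eqref{moment} and Markov's inequality. The third quantity has second moment~$1/m$, and the last bound follows from Proposition~\ref{prob}~(ii). We work on this event, with~$m$ large.

For~$n_0\leq n\leq N$ choose~$v\in\mathcal K_n$ whose component~$v'$ maximizes~$\inner{v',\sx^*\eps}$. Then~$G(v)=\Phi(v)e_1+v'$ with~$0\leq\Phi(v)\leq\tau_n$, so~$\norm{G(v)}_\nu+\sqrt\mu\norm{G(v)}\leq C\tau_n$. By~\eqref{Fup},
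\[
F(G(v))\leq C_1\tau_n^2-R_n\norm{P_n\sx^*\eps}.
\]
For~$n=N$ the right side is at most~$(C_1-c\log m)\tau_N^2\leq-2\tau_N^2$. With~\eqref{Kn} we obtain, for all~$\la>0$,
\begin{equation}\label{minJ}
\min J\leq-2\tau_N^2-\tfrac12\la t_N^2,\qquad\min J\leq C_1\tau_n^2-\tfrac12\la t_n^2\quad(n_0\leq n\leq N).
\end{equation}

\emph{Step 5: no minimizer is close to~$\fp$.} Suppose that~$h$ minimizes~$J$ for some~$\la$ and that~$\norm h\leq R$. Put~$\tau=\norm{G(h)}_\nu\leq2R$. Since~$\sqrt{\mu'}\norm{G(h)}\leq2\tau_N$, inequality~\eqref{Flow} at~$\mu'$ gives~$F(G(h))\geq\frac12\tau^2-\tau_N^2$.

If~$R_n\geq4R$, then~$\Phi_n(h)\geq R_n/2-R\geq\norm h_{-p}$. For all other~$n$ we have~$\delta_n\leq(4R)^{(p+q)/q}=o(\delta_N)$. Hence~\eqref{Phin} gives~$\norm h_{-p}\leq\tau+o(\delta_N)$, and by~\eqref{Pilow},
\[
J(h)\geq\tfrac12\tau^2-\tau_N^2-\tfrac18\la t_N^2-U,\qquad U=C_2\la\tau^{2\beta}.
\]
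Comparison with the first bound in~\eqref{minJ} yields
\begin{equation}\label{U}
\tfrac12\tau^2+\tau_N^2+\tfrac38\la t_N^2\leq U .
\end{equation}
In particular~$U>0$ and~$J(h)\geq-2U$.

Let~$n$ be the largest integer with~$t_n^2\geq8C_2\tau^{2\beta}$. Then~$n<N$ by~\eqref{U}, and~$n\geq n_0$ because~$\tau\leq2R\to0$. Maximality gives~$\delta_n\leq C\tau$. Using~\eqref{U} and~$\sigma<1$, we find
\[
\tau_n^2\leq C\tau^{2/\sigma}\leq CR^{2/\sigma-2}U=o(U),
\]
uniformly in~$\la$. The second bound in~\eqref{minJ} now gives~$J(h)\leq o(U)-4U<-2U$, a contradiction.
\end{proof}

For~$\theta>\theta_*$, the exponent~$\chi$ tends to zero as~$k$ increases to~$s/(\theta-1)$. Assumption~\ref{Ass:growth} becomes weaker as~$k$ grows. So in the range of Theorem~\ref{exact} it guarantees no power rate when~$k(\theta-1)\geq s$.

Finally, let~$A$ be linear and~$s<1$. Applying~\eqref{stab} to~$\fp+dh/\norm h_\theta$ shows that Assumption~\ref{Ass:growth} holds with~$k=1-s$. Corollary~\ref{rates}~(i) therefore gives a power rate whenever~$\theta<1/(1-s)$. This bound is sharp as well. The example uses the classical functional equation of the Weierstrass function.

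\begin{theorem}\label{linear}
Let~$p\geq0$,~$0<s<1$ and~$\theta>1/(1-s)$. Let~$\omega_m\to0$ be any positive sequence. For a suitable~$a>0$ there are~$\fp\in\bigcap_r\HH_r$ and a bounded injective linear operator~$A$ with
\[
\norm h_{-p}\leq C\norm h_\theta^{1-s}\norm{Ah}_\nu^s,\qquad h\in\HH_\theta,
\]
such that~$\inf_{\la>0}\EE\norm{\fz-\fp}\geq\omega_m$ for all large~$m$ and every centred noise.
\end{theorem}

\begin{proof}
Choose~$1<\zeta<\zeta'<(1-s)\theta$ and define~$a>0$ by~$\zeta'=(1-s)\theta-sa$. For numbers~$\eta_n\in(0,1]$ let
\[
Af=\sum_{i\geq1}(f_{2i}-B^{-\zeta}f_i)e_{2i}+\sum_{n\text{ odd}}\eta_nf_ne_n,\qquad\fp=\sum_{n\text{ odd}}2^{-n}e_n .
\]
The operator is injective, and it is bounded on every space of the scale because~$l_{2i}=Bl_i$. The triangle inequality in the first sum and~\eqref{interpolation} give
\[
(B^{\zeta'-\zeta}-1)\norm h_{\zeta'}\leq\norm{Ah}_{\zeta'}\leq\norm{Ah}_\theta^{1-s}\norm{Ah}_{-a}^s\leq C\norm h_\theta^{1-s}\norm{Ah}_\nu^s .
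\]
This implies the stability estimate.

For odd~$n$, the Weierstrass function~$v_n=\sum_{j\geq0}B^{-\zeta j}e_{n2^j}$ belongs to~$\HH_1$. It satisfies~$Av_n=\eta_ne_n$ and~$g_n:=\inner{\fp,v_n}_1>0$. Approximating~$v_n$ in~$\HH_1$ by an element of~$\HH_2$, we find~$\Omega_n>0$ such that
\begin{equation}\label{Omega}
\norm h_1\leq2\norm\fp_1\ \text{ and }\ |\inner{h,v_n}_1|\geq g_n/2\quad\Longrightarrow\quad\norm h\geq\Omega_n .
\end{equation}
The functions~$Ae_{2i}=e_{2i}-B^{-\zeta}e_{4i}$ are linearly independent. By Proposition~\ref{prob}~(iii), with probability at least~$\frac12$ there is, for every odd~$n$, a vector~$w_n$ with~$\sx A(v_n+w_n)=0$ and~$\norm{w_n}_1\leq\eta_nK_m$. Neither~$\Omega_n$ nor~$K_m$ depends on~$(\eta_n)$. Choose odd~$n(m)\to\infty$ with~$\Omega_{n(m)}\geq2\omega_m$ for large~$m$. Then fix~$\eta_n$ so that~$\eta_nK_m\norm\fp_1\leq g_n/2$ whenever~$n(m)=n$.

Since~$\fz$ is linear in~$\yy$, the element~$f^0=\EE[\fz\,|\,\xx]$ is the minimizer for exact data. Hence~$\norm{f^0}_1\leq\norm\fp_1$. On the event above,~$\inner{f^0,v_n+w_n}_1=0$, so for~$n=n(m)$
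\[
|\inner{f^0-\fp,v_n}_1|\geq g_n-\norm{f^0}_1\norm{w_n}_1\geq g_n/2 .
\]
By~\eqref{Omega} and Jensen's inequality,~$\EE\norm{\fz-\fp}\geq\EE\norm{f^0-\fp}\geq\Omega_{n(m)}/2\geq\omega_m$.
\end{proof}

To summarize, in the regular case the rates of~\cite{Abh} hold without the hypothesis~$\fz\in Q$ when~$\theta<\theta_*$. For~$p>0$ and~$\theta_*<\theta\leq r$, stability on a ball gives no rate, and the growth of the stability constant decides which power rates remain. We have not settled the endpoint~$\theta=\theta_*$ without Assumption~\ref{Ass:growth}, the linear endpoint~$\theta=1/(1-s)$, or the exact exponent for~$q\leq1+b$. The operator in Theorem~\ref{exact} is stable at~$\fp$, as~\eqref{stab} requires, whereas those in Theorems~\ref{slow} and~\ref{linear} are stable between arbitrary pairs of points in each ball of~$\HH_\theta$.

\appendix
\section{Probabilistic bounds}
Under Assumptions~\ref{Ass:fp}--\ref{Ass:kernel}, let~$\la\leq1$ and~$\Nn(\la)\leq m\la$. It is shown in~\cite[Appendix~A]{Abh}, on the basis of~\cite{RBM}, that with confidence~$1-\eta$
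\begin{equation}\label{highprob}
\Delta(\la)\leq C\sqrt{\frac{\Nn(\la)}m}\,\log\frac4\eta .
\end{equation}
We also use three elementary facts.

\begin{proposition}\label{prob}
Let Assumptions~\ref{Ass:fp}--\ref{Ass:kernel} hold. In~(ii) and~(iii), take the setting of Section~\ref{Sec:Lower}.
\begin{enumerate}[(i)]
\item For all~$\mu>0$,
\begin{equation}\label{moment}
\EE\Delta(\mu)^2\leq(8\Sigma^2+2\kappa^2)\,\Nn(\mu)/m .
\end{equation}
\item Let the noise be standard Gaussian and independent of the inputs, and let~$\bm\psi$ be a vector of~$D$ distinct functions~$\psi_j$. Then
\[
\Big|\frac1m\sum_{i=1}^m\varepsilon_i\bm\psi(x_i)\Big|^2\geq\frac D{2m}
\]
with probability at least~$1-48/m-8/D$.
\item Let~$\varphi_1,\dots,\varphi_m$ be linearly independent trigonometric polynomials. There is a constant~$K$ such that, with probability at least~$1-1/m$, every vector~$\sx e_i$ equals~$\sx\sum_jw_j\varphi_j$ for some coefficients~$|w_j|\leq K$.
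\end{enumerate}
\end{proposition}

\begin{proof}
(i) Both terms of~$\Delta(\mu)$ involve averages of centred i.i.d.\ variables in a Hilbert space. It remains to use~$\EE[\norm\varepsilon_Y^2\,|\,x]\leq\Sigma^2$,~$\norm{K_x}\leq\kappa$ and~$\EE\norm{(\tp+\mu I)^{-1/2}K_x}_{HS}^2=\Nn(\mu)$.

(ii) The squared norm has mean~$D/m$. When it is expanded, the diagonal and off-diagonal parts are uncorrelated. Their variances are at most~$12D^2/m^3$ and~$2D/m^2$, because~$|\bm\psi|^2\leq2D$ and~$\EE\inner{\bm\psi(x_1),\bm\psi(x_2)}^2=D$. Chebyshev's inequality gives the claim.

(iii) The determinant of~$(\varphi_j(x_i))_{i,j}$ is a nonzero analytic function of~$\xx$, so the matrix is almost surely invertible. The norm of its inverse is thus bounded by a constant with probability at least~$1-1/m$. Finally,~$|e_i(x)|\leq\sqrt2$ for all~$i$ and~$x$.
\end{proof}

\end{document}
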